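# On Regret Bounds of Fully Bayesian Thompson Sampling with an Unknown Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian optimization when the objective is a sample path of a Gaussian process whose kernel, including its smoothness, is unknown. The usual remedy is a hyperprior on the kernel. Existing guarantees for this approach cover finitely many candidate kernels and grow with their number and their maximum information gain. In the worst-case setting, adapting to smoothness is known to cost a polynomial factor. We show that in the Bayesian setting the cost is only polylogarithmic. For an infinite-dimensional class of stationary kernels that contains all Matérn and squared exponential kernels, we prove (i) an $\tilde\Omega(\sqrt T)$ lower bound for policies that know the kernel, (ii) a regret bound for Thompson sampling under an arbitrary prior, which needs no common smoothness level, (iii) an $\tilde O(\sqrt T)$ expected regret bound for Thompson sampling under any hyperprior that satisfies a moment condition and keeps the smoothness away from zero, and (iv) one policy, using no hyperprior, with $\tilde O(\sqrt T)$ expected regret for every kernel in the class.

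## 1 Introduction

Bayesian optimization (BO) searches for the maximum of a costly function by fitting a Gaussian process (GP) to noisy evaluations. Most of its theory takes the kernel as given. In applications, the lengthscales, amplitude, smoothness and noise level must be inferred from the same adaptively collected data. The fully Bayesian treatment places a hyperprior on them and works with the joint posterior (Snoek et al., 2012). We ask how much regret this costs when the objective is a sample path from one of the candidate GPs.

For a known kernel, the classical regret bound over $T$ rounds is $\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain and $\tilde O$ hides powers of $\log T$ (Srinivas et al., 2010; Russo and Van Roy, 2014). For a Matérn kernel of smoothness $\nu$ in dimension $d$, this is $\tilde O(T^{(\nu+d)/(2\nu+d)})$. Iwazaki (2025) and Takeno and Iwazaki (2026) reduced it to $\tilde O(\sqrt T)$, with high probability, for sufficiently smooth known kernels.

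Much less is known for an unknown kernel. The Bayesian analyses assume a finite list of candidates, and their bounds involve both the length of the list and $\sqrt{T\gamma_T}$ (Lu et al., 2023; Ziomek et al., 2025; Sandberg and Haghir Chehreghani, 2025). With $d=4$ and $\nu=1/2$ on the list, that term is $T^{9/10}$. These bounds do not cover the continuous hyperpriors used in practice. There is also reason to expect a real loss: over Hölder classes and reproducing kernel Hilbert spaces (RKHSs), no policy attains the minimax rates of two smoothness levels at once (Locatelli and Carpentier, 2018; Hadiji, 2019; Liu and Singh, 2023).

We show that no polynomial loss occurs on GP sample paths. The reason is that a rough path has a small near-optimal set. Measured at the resolution its own roughness requires, this set consists of polylogarithmically many cells on average, whatever the smoothness. We prove that Thompson sampling (TS) benefits from this without being told the resolution.

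The results are as follows.

1. Theorem 3.1 shows that for every kernel in our class, a policy that knows the kernel still incurs $\tilde\Omega(\sqrt T)$ expected regret.
2. Theorem 3.3 bounds the regret of TS under an arbitrary prior on continuous functions. The bound uses a zooming number in which each function has its own mesh size.
3. Theorem 3.5, the main result, gives $\tilde O(\sqrt T)$ expected regret for fully Bayesian TS. The bound contains no information gain and does not depend on the number, dimension or entropy of the hyperparameters.
4. Theorem 3.6 gives a single policy that attains $\tilde O(\sqrt T)$ for each kernel in the class separately.

### 1.1 Related Work

Unknown hyperparameters have mostly been studied for a fixed function in an RKHS (Wang and de Freitas, 2014; Berkenkamp et al., 2019; Ziomek et al., 2024). Those methods shrink or balance lengthscales, and their bounds depend on $\gamma_T$. In the Bayesian setting, Hong et al. (2022) study TS with finite mixture priors. The closest work is that of Sandberg and Haghir Chehreghani (2025), who analyze the same algorithm as we do over a finite set of GP priors.

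For a known prior in one dimension, Scarlett (2018) obtained nearly matching bounds of order $\sqrt T$ for smooth kernels, and Wang et al. (2022) did so for Brownian motion. Grill et al. (2018) showed that Brownian motion has few near-optimal cells. Our results contain the known-kernel case, but our subject is adaptation.

Zooming and near-optimality dimensions are due to Kleinberg et al. (2008) and Bubeck et al. (2011), who assume a known metric. Grant and Leslie (2020) analyze TS over a known smoothness class. With unknown smoothness, Grill et al. (2015) bound the simple regret. Slivkins (2011) and Bull (2015) bound the cumulative regret under regularity conditions on the individual function. Bull's $\tilde O(\sqrt T)$ bound for functions with finitely many polynomial maxima is the closest precedent for Theorem 3.6. It does not address posterior sampling or the expected regret over GP paths.

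Our proofs use several known techniques. Transferring confidence sets to posterior samples is due to Russo and Van Roy (2014). From Takeno and Iwazaki (2026) we use the exchange of the objective with the posterior sample on rounds defined through the objective. We also use their counting of rounds level by level near the maximizer, which builds on Iwazaki (2025). Local misspecified linear models appear in Liu et al. (2021), and regression on uncertain rounds only appears in Zhang et al. (2023). The lower bound uses the translation idea of Scarlett (2018). Lemma E.6 is a Gaussian analogue of isolation arguments in smoothed analysis (Beier and Vöcking, 2006).

## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathcal X=[0,1]^d$. For $g\in C(\mathcal X)$, write
$$g^*=\max_{x\in\mathcal X}g(x),\qquad A_g(\tau)=\{x\in\mathcal X: g(x)\ge g^*-\tau\},$$
and let $\xi(g)$ be the lexicographically smallest maximizer of $g$.

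In round $t$, a policy chooses $x_t\in\mathcal X$ from the data $\mathcal D_{t-1}=((x_i,y_i))_{i<t}$ and its own randomness. It observes $y_t=f(x_t)+\epsilon_t$. Given $(f,\sigma)$, the noise terms are independent $\mathcal N(0,\sigma^2)$ variables. The level $\sigma$ may be unknown, and we normalize its upper bound so that $\sigma\in(0,1]$. The regret is
$$R_T=\sum_{t=1}^T\bigl(f^*-f(x_t)\bigr).$$
Throughout, $T\ge2$, $|\cdot|$ is the Euclidean norm, and $C_d$ is a constant that depends only on $d$ and may change between occurrences.

### 2.2 Gaussian Processes with an Unknown Kernel

We consider stationary kernels $k(x-x')=\int e^{\mathrm i\omega^\top(x-x')}\hat k(\omega)\,d\omega$ with spectral density $\hat k$.

**Definition 2.1 (Regular kernel).** Let $s\in(0,2]$ and $\Lambda\ge1$. The kernel $k$ is $(s,\Lambda)$-regular if both of the following hold.

- **(K1)** $\int_{|\omega|\ge R}\hat k(\omega)\,d\omega\le\Lambda(1+R)^{-2s}$ for all $R\ge0$.
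- **(K2)** $\hat k(\omega)\ge\Lambda^{-1}(1+|\omega|)^{-2s-d}$. This is required for all $\omega$ if $s<2$, and only for $|\omega|\le1/\Lambda$ if $s=2$.

The value $s=2$ collects the kernels of smoothness two or more. The class is infinite-dimensional, since it constrains $\hat k$ only by inequalities, and it is closed under sums.

**Lemma 2.2.** Fix $\nu_0>0$. Let $k$ be a Matérn kernel with amplitude $\alpha$, lengthscales $l_1,\dots,l_d$ and smoothness $\nu\in[\nu_0,\infty]$, where $\nu=\infty$ means the squared exponential kernel. Let $\kappa=\max\{\alpha^{\pm1},l_1^{\pm1},\dots,l_d^{\pm1}\}$. Then $k$ is $(\min\{\nu,2\},C\kappa^{2d+6})$-regular, where $C$ depends only on $d$ and $\nu_0$.

The proof is in Appendix E.

**Assumption 2.3 (Hierarchical prior).** A hyperparameter $\lambda=(k,m,\sigma)$ is drawn from a hyperprior $\Pi$, and $f\mid\lambda\sim\mathcal{GP}(m,k)$ with constant mean $m$. There are $s_0\in(0,1]$ and measurable functions $s=s(\lambda)\in[s_0,2]$ and $\Lambda=\Lambda(\lambda)$ such that, almost surely, $k$ is $(s,\Lambda)$-regular and $|m|\le\Lambda$.

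### 2.3 Zooming Number

For a horizon $T$, set
$$L=\lceil\log_2T\rceil^2,\qquad \Gamma=(d+1)\log(1+4T^3),\qquad \eta=\frac1{4+4\sqrt{2\Gamma}}.$$
Let $\mathcal S$ be the set of powers of two in $[1/(2T),2T]$, so that $|\mathcal S|\le5L$. Let $\mathcal Q_0,\mathcal Q_1,\dots$ be the nested partitions of $\mathcal X$ into dyadic cubes. A cube in $\mathcal Q_\ell$ has *depth* $\ell$ and side $2^{-\ell}$.

**Definition 2.4 (Zooming number).** Let $g\in C(\mathcal X)$ and $\Delta\in\mathcal S$. A *$\Delta$-cover* of $g$ is a family of dyadic cubes of one common depth $\ell\le L$ such that

1. the cubes cover $A_g(16\Delta)$, and
2. on each cube, $g$ is uniformly within $\eta\Delta$ of an affine function.

The zooming number $N_g(\Delta)$ is the least size of a $\Delta$-cover, with two conventions. It is $\infty$ if $\|g\|_\infty>T$ or no cover exists. It is $0$ if $\|g\|_\infty\le\eta\Delta$, in which case $\{\mathcal X\}$ is a cover.

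The depth may depend on both $g$ and $\Delta$, so no metric is fixed in advance. For a random $f$, define
$$Z_T=\max_{\Delta\in\mathcal S}\,(1+\Delta^2)\,\mathbb E\bigl[\min\{N_f(\Delta),T\}\bigr].$$

### 2.4 Fully Bayesian Thompson Sampling

**Algorithm 1.** For $t=1,2,\dots$:

1. Draw $g_t$ from the posterior of $f$ given $\mathcal D_{t-1}$, using fresh randomness.
2. Query $x_t=\xi(g_t)$ and observe $y_t$.

Under Assumption 2.3, step 1 draws $\lambda_t$ from the hyperposterior and then draws $g_t$ from the GP posterior with hyperparameter $\lambda_t$. The algorithm uses neither $T$ nor any quantity from Section 2.3. We assume exact sampling.

## 3 Regret Analysis

### 3.1 Regret Lower Bound

We first fix the benchmark against which adaptation is measured.

**Theorem 3.1.** Let $k$ be $(s,\Lambda)$-regular, let $f\sim\mathcal{GP}(m,k)$, and fix $\sigma>0$. There is $c>0$ such that, for all large $T$, every policy satisfies
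$$\mathbb E[R_T]\ge c\sqrt T\,(\log T)^{-5/2}.$$
The policy may know $k$, $m$, $\sigma$ and $T$.

**Proof sketch.** Translates of $f$ have the same law as $f$. A policy with small regret stays where $f$ is nearly flat, so it cannot detect a small translation. The near-optimal set is smaller than the range of such translations, so the policy misses it for most of them. See Appendix A.

### 3.2 Regret Upper Bound for Arbitrary Priors

All our upper bounds rest on the following lemma, which involves no prior.

**Lemma 3.2.** There are open sets $\mathcal C_t\subset C(\mathcal X)$, $t\le T$, each determined by $\mathcal D_{t-1}$, with the following properties.

**(a)** For every fixed $(f,\sigma)$ and every policy, with probability at least $1-T^{-3}$ we have $f\in\mathcal C_t$ for all $t\le T$.

**(b)** Fix any $f$, any data sequence, $\Delta\in\mathcal S$, and an integer $N\ge1$ with $N_f(\Delta)\le N$. Let $\mathcal T$ be the set of rounds $t\le T$ in which $f\in\mathcal C_t$, $x_t\in A_f(4\Delta)$, and some $g_t\in\mathcal C_t$ satisfies
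$$N_{g_t}(\Delta)\le N,\qquad g_t(x_t)=g_t^*,\qquad \Delta<g_t(x_t)-f(x_t)\le2\Delta.$$
Then $|\mathcal T|\le C_dL^3N(1+\Delta^{-2})$.

**Difference from analyses with known smoothness.** If $g_t$ is no rougher than $f$, both are nearly affine on the cube of the cover of $f$ that contains $x_t$. Local regression then limits the number of overestimates in each of these $N$ cubes. The new case is a rougher $g_t$. Such functions can spread the queries over polynomially many fine cubes inside $A_f(4\Delta)$, with too few queries in each cube for any local test to reject them.

**Proof sketch.** We pool the informative queries at each fine depth. They all have nearly optimal values under $f$. A later $g_t$ that agrees with their average must therefore be nearly optimal on half of them. Since $g_t$ has only $N$ near-optimal cubes at its own depth, half of the pooled queries lie in $N$ cubes, and the local bound applies again. The pooled set depends on $f$, so the test is made uniform over a family of regions with description length $O(NL)$. See Appendix B.

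**Theorem 3.3.** Let $(f,\sigma)$ have any law on $C(\mathcal X)\times(0,1]$ with $\mu=\mathbb E\|f\|_\infty^2<\infty$. Then Algorithm 1 satisfies
$$\mathbb E[R_T]\le C_dL^4\max_{\Delta\in\mathcal S,\ 1\le N\le T}\ \min\Bigl\{N\bigl(\Delta+\Delta^{-1}\bigr),\ T\Delta\Pr\bigl(N_f(\Delta)\ge N\bigr)\Bigr\}+8\mu+6 .$$
In particular, $\mathbb E[R_T]\le C_dL^4\sqrt{TZ_T}+8\mu+6$.

The first term in the minimum is the cost of ruling out functions with zooming number about $N$ at accuracy $\Delta$. The second is the cost of continuing to sample them at their prior frequency.

**Proof sketch.** Exchanging $f$ and $g_t$ reduces the regret to rounds in which it is at most twice the overestimate $g_t(x_t)-f(x_t)$. We group these rounds by the size of the overestimate and by the two zooming numbers, and apply Lemma 3.2 to each group. See Appendix B.

### 3.3 Regret Upper Bound under a Hyperprior

**Lemma 3.4.** Let $s_0\in(0,1]$. There are $C$ and $c\ge6$, depending only on $d$ and $s_0$, with the following property. If $k$ is $(s,\Lambda)$-regular, $s\ge s_0$, $|m|\le\Lambda$ and $f\sim\mathcal{GP}(m,k)$, then
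$$Z_T\le C\Lambda^cL^{3+2d/s},\qquad \mathbb E\|f\|_\infty^2\le C\Lambda^2 .$$

**Proof sketch.** If a cube is nearly optimal, adding a small bump there moves the maximizer close to it. The bump has small RKHS norm, so it barely changes probabilities. The maximizer is close to only a few cubes, so few cubes are nearly optimal on average. Conditions (K1) and (K2) make the width of the bump match, up to logarithms, the scale on which $f$ is nearly affine. See Appendix C.

**Theorem 3.5.** Under Assumption 2.3, Algorithm 1 satisfies
$$\mathbb E[R_T]\le C\sqrt{\mathbb E[\Lambda^c]\,T}\ (\log T)^{11+2d/s_0}\qquad\text{for all }T\ge2,$$
where $C$ and $c$ depend only on $d$ and $s_0$. If $\mathbb E[\Lambda^c]<\infty$, then also $\mathbb E[R_T\mid\lambda]=\tilde O(\sqrt T)$ for $\Pi$-almost every $\lambda$, and $R_T=\tilde O(\sqrt T)$ almost surely.

For example, take any law for $\nu$ on $[\nu_0,\infty]$, log-normal lengthscales and amplitude, a Gaussian constant mean, and any law for $\sigma$ on $(0,1]$. By Lemma 2.2, all moments of $\Lambda$ are finite, so the expected regret is $\tilde O(\sqrt T)$. By Theorem 3.1, knowing the hyperparameters would improve the rate by at most a polylogarithmic factor.

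### 3.4 Regret Upper Bound for Every Kernel

Theorem 3.5 allows an exceptional null set of kernels. Lemma 3.2 also yields a policy with no exceptions. Fix $B\in[1,T]$ and define the penalty
$$p(g)=4\max\Bigl(\{1/T\}\cup\bigl\{\Delta\in\mathcal S:(\Delta+\Delta^{-1})N_g(\Delta)>B\bigr\}\Bigr).$$
In round $t$, the policy picks $g_t$ that maximizes $g^*-p(g)$, to within $1/T$, over $\{g\in\mathcal C_t:\|g\|_\infty\le T\}$. It then queries $\xi(g_t)$. If the set is empty, it queries any point.

**Theorem 3.6.** This policy depends only on $d$, $T$ and $B$, and it satisfies the following.

**(a)** For every fixed $f$ with $\|f\|_\infty\le T$, with probability at least $1-T^{-3}$,
$$R_T\le C_dL^4B+4Tp(f).$$

**(b)** Let $B=\sqrt T$. For every $(s,\Lambda)$-regular $k$, every $|m|\le\Lambda$ and $f\sim\mathcal{GP}(m,k)$,
$$\mathbb E[R_T]\le C\Lambda^c\sqrt T\,(\log T)^{8+4d/s},$$
where $C$ and $c$ depend only on $d$ and $s$.

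**Relation to the impossibility results.** A worst-case $s$-Hölder function has a zooming number of order $\Delta^{-d/s}$. For $B\ge\sqrt T$, part (a) then gives $\tilde O(B+TB^{-s/(s+d)})$. For $d=1$, this is the trade-off that Hadiji (2019) showed to be unavoidable. Lemma 3.4 shows that such functions are rare under every regular kernel. Given that lemma, corralling (Agarwal et al., 2017) may offer another route to (b), but it would not yield Theorem 3.5.

**Proof sketch.** In a round with regret at least $4p(f)$, the overestimate exceeds both $p(f)$ and $p(g_t)$. Both zooming numbers are therefore small at the scale of the overestimate, and Lemma 3.2 applies. See Appendix D.

## 4 Conclusion and Discussion

For regular kernels, the optimal expected regret is $\sqrt T$ up to polylogarithmic factors, whether or not the kernel is known. Unmodified fully Bayesian TS attains this rate. The following limitations remain.

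- **Logarithms and dimension.** The logarithmic exponents are large, and the constants grow quickly with $d$ and $1/s_0$. The improvement concerns the rate in $T$.
- **Tails of the hyperprior.** We did not optimize the moment order $c$. Hyperpriors with polynomial tails are covered only when those tails are light enough.
- **Every kernel versus almost every kernel.** For TS, we bound the regret on average and for almost every hyperparameter. The guarantee for every kernel is proved only for the policy of Section 3.4, which we do not know how to run efficiently.
- **Approximate sampling.** The hyperposterior is usually sampled by Markov chain Monte Carlo. We do not analyze the resulting error.
- **Degenerate kernels.** Condition (K2) excludes kernels that depend only on an unknown low-dimensional projection.

## A Proof of Theorem 3.1

Constants here may depend on $k,m,\sigma,d$, and $T$ is large. Enlarge $\Lambda$ so that $|m|\le\Lambda$. Regard $f$ as a stationary process on $\mathbb R^d$. Put $\mathcal Y=[-1,2]^d$, $F=\max_{\mathcal Y}f$ and $\Delta=\sigma/\sqrt{40T}$. Let $h=2^{-\ell}$ be the largest power of two with $h^s\le\Delta/\log^2T$, so that $\ell=O(\log T)$.

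**A good event.** Let $z$ be the center of $\mathcal X$, and take $\psi$ from Lemma E.5 with $\rho=1/4$. If $a>2\sup_{\mathcal Y}|f|$, all maximizers of $f+a\psi$ over $\mathcal Y$ lie within distance $1/4$ of $z$. For a large constant $a$, this has positive probability. By Lemma E.3, the laws of $f$ and $f+a\psi$ are equivalent. Hence there are constants $M,p_0>0$ such that, with probability at least $3p_0$,

(i) $\sup_{\mathcal Y}|f|\le M$, and $F$ is attained within distance $1/4$ of $z$.

Apply Lemma E.4 to all cubes of side $4h$ that meet $\mathcal Y$ and have corners in $h\mathbb Z^d$. With probability at least $1-1/T$, on each of them $f$ is within $O(h^s\log T)\le\Delta/4$ of an affine function. In that case,

(ii) $|f(x+u)-2f(x)+f(x-u)|\le\Delta$ for all $x\in\mathcal Y$ and $u\in[0,h]^d$.

For an integer $j\ge0$, let $\tau=(2^{-j}h)^s/\sqrt{1+\ell+j}$. By Lemma E.6 at depth $\ell+j$, the set $\{x\in\mathcal Y:f(x)\ge F-\tau\}$ has expected volume at most $C2^{-jd}h^d$, with $C$ independent of $j$. By Markov's inequality, we can fix a constant $j$ such that, with probability at least $1-p_0$,

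(iii) this set has volume at most $h^d/4$.

Properties (i)–(iii) hold together with probability at least $p_0$. Also $c\Delta(\log T)^{-5/2}\le\tau\le\Delta$.

**Translates are hard to distinguish.** Fix $f$ satisfying (i)–(iii), and put $f_u=f(\cdot+u)$ for $u\in[0,h]^d$. By (i), $\max_{\mathcal X}f_u=F$.

Fix $x\in\mathcal X$, and let $r=F-f(x)$ and $n=\max\{1,\lceil\sqrt{r/\Delta}\rceil\}$. Since $r\le2M$ and $h\le h^{s/2}\le\sqrt\Delta/\log T$, we have $nh\le1$. Thus $x\pm nu\in\mathcal Y$. Summing (ii) along the line gives
$$F\ge f(x\pm nu)\ge f(x)\pm n\bigl(f_u(x)-f(x)\bigr)-n^2\Delta .$$
Therefore $|f_u(x)-f(x)|\le r/n+n\Delta\le2\sqrt{r\Delta}+\Delta$, and so
$$\bigl(f_u(x)-f(x)\bigr)^2\le8\Delta\bigl(F-f(x)\bigr)+2\Delta^2 .$$

Let $P_g$ be the law of the data and $R(g)$ the expected regret when the objective is $g$. Suppose $R(f)\le T\Delta$. The chain rule for relative entropy gives
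$$\mathrm{KL}(P_f\|P_{f_u})\le\frac{8\Delta R(f)+2T\Delta^2}{2\sigma^2}\le\frac18 .$$
By Pinsker's inequality, the total variation distance is at most $1/4$.

**Resulting lower bound.** Let $\pi_u$ be the fraction of rounds with $f_u(x_t)\ge F-\tau$, and let $u$ be uniform on $[0,h]^d$. By (iii), $\mathbb E_u\pi_u\le1/4$ for every query sequence. If $R(f)\le T\Delta$, it follows that $\mathbb E_u\mathbb E_{P_{f_u}}\pi_u\le1/2$, and hence $\mathbb E_uR(f_u)\ge T\tau/2$. Otherwise $R(f)>T\tau$. In both cases,
$$R(f)+\mathbb E_uR(f_u)\ge T\tau/2 .$$
Each $f_u$ has the law of $f$, so $2\,\mathbb E[R_T]\ge p_0T\tau/2$. ∎

## B Proofs of Lemma 3.2 and Theorem 3.3

### B.1 The confidence sets

Put $D=d+1$ and
$$P=(L+1)2^{dL}(99DT^2)^D,\qquad \delta=\frac1{2T^3(L+1)|\mathcal S|P},\qquad \beta=1+\Gamma+2\log\frac1\delta,$$
$$\theta_\Delta=\frac{\min\{1,\Delta\}}{4+4\sqrt\beta},\qquad n_\Delta=\frac{2\Gamma}{\theta_\Delta^2}.$$
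Since $1\le\Gamma\le\beta\le C_dL$,
$$\max\{1,8\beta\Delta^{-2}\}\le n_\Delta\le C_dL^2(1+\Delta^{-2}).\tag{1}$$

For $Q\in\mathcal Q_\ell$ with center $z_Q$ and $x\in Q$, let $\phi_Q(x)=(1,2^{\ell+1}(x-z_Q))\in[-1,1]^D$. Note that $\sup_Q|a^\top\phi_Q|=\|a\|_1$.

**Recorded rounds.** For $Q$ of depth at most $L$ and $\Delta\in\mathcal S$, define sets $I_t=I_t(Q,\Delta)$ recursively from $I_1=\emptyset$. Let
$$V_t=(2T)^{-2}\mathrm{Id}+\sum_{i\in I_t}\phi_Q(x_i)\phi_Q(x_i)^\top .$$
Round $t$ is *recorded* by $(Q,\Delta)$ if $x_t\in Q$ and $\|\phi_Q(x_t)\|_{V_t^{-1}}>\theta_\Delta$. In that case $I_{t+1}=I_t\cup\{t\}$, and otherwise $I_{t+1}=I_t$.

Each recorded round increases $\log\det V_t$ by at least $\log(1+\theta_\Delta^2)\ge\theta_\Delta^2/2$. Bounding the determinant by the trace gives $\log(\det V_{T+1}/\det V_1)\le\Gamma$. Hence
$$\text{each pair }(Q,\Delta)\text{ records at most }n_\Delta\text{ rounds.}\tag{2}$$

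**Regions.** A *piece* is a set $\{x\in Q:w^\top\phi_Q(x)\ge0\}$, where $Q$ has depth at most $L$, $w\in\mathbb Z^D$ and $\|w\|_\infty\le49DT^2$. There are at most $P$ pieces. For $1\le n\le T$, an *$n$-region* is a union of $n$ pieces, with repetition allowed. For a region $W$, let
$$J_t(\ell,\Delta,W)=\Bigl\{i\in\bigcup_{Q\in\mathcal Q_\ell}I_t(Q,\Delta):x_i\in W\Bigr\}.$$

**Tests.** The set $\mathcal C_t$ consists of the functions $g\in C(\mathcal X)$ that pass two families of tests. For all $(Q,\Delta)$,
$$\Bigl\|\sum_{i\in I_t(Q,\Delta)}\bigl(y_i-g(x_i)\bigr)\phi_Q(x_i)\Bigr\|_{V_t^{-1}}^2<\beta .\tag{3}$$
For all $\ell\le L$, $\Delta\in\mathcal S$, $n\le T$ and $n$-regions $W$, with $J=J_t(\ell,\Delta,W)$,
$$\Bigl(\sum_{i\in J}\bigl(y_i-g(x_i)\bigr)\Bigr)^2<\beta n(1+|J|).\tag{4}$$
These are finitely many strict inequalities, so $\mathcal C_t$ is open.

### B.2 Proof of Lemma 3.2

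**Part (a).** For $g=f$, the residuals are the noise terms. Whether round $i$ enters a given sum depends only on $x_1,\dots,x_i$, so Lemma E.1 applies.

Use it at level $\delta$ for each test (3). The total failure probability is at most $|\mathcal S|P\delta\le T^{-3}/4$.

For each test (4), use it in dimension one, with initial matrix $1$ and level $\delta^n$. This suffices because $\log(1+T)+2n\log(1/\delta)<\beta n$. The total failure probability is at most
$$(L+1)|\mathcal S|\sum_{n\ge1}(P\delta)^n\le\tfrac34T^{-3}.$$

**Part (b).** We may assume $N\le T$. Fix a $\Delta$-cover of $f$ with at most $N$ cubes, of depth $\ell_f$. For each $t\in\mathcal T$, fix such a cover of $g_t$, of depth $\ell_t$. All these functions are bounded by $T$.

*Step 1: every $t\in\mathcal T$ is recorded by $(Q,\Delta)$, where $Q\ni x_t$ has depth $\max\{\ell_f,\ell_t\}$.*

The point $x_t$ lies in both $A_f(16\Delta)$ and $A_{g_t}(16\Delta)$, so $Q$ lies inside a cube of each cover. On $Q$ we can therefore write $g_t-f=a^\top\phi_Q+b$, with $|b(x)|\le2\eta\Delta$ and $|a|\le\|a\|_1\le4T$. With $\phi_i=\phi_Q(x_i)$,
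$$V_ta=\sum_{i\in I_t}(g_t-f)(x_i)\phi_i-\sum_{i\in I_t}b(x_i)\phi_i+(2T)^{-2}a .$$
We bound the three terms in the norm $\|\cdot\|_{V_t^{-1}}$.

- The first is at most $2\sqrt\beta$, by (3) for $f$ and $g_t$.
- The second is at most $(\sum_{i\in I_t}b(x_i)^2)^{1/2}\le2\eta\Delta\sqrt{n_\Delta}$, because $\sum_i\phi_i\phi_i^\top\preceq V_t$.
- The third is at most $|a|/(2T)\le2$.

If $t$ were not recorded, the Cauchy–Schwarz inequality would give
$$(g_t-f)(x_t)\le\theta_\Delta(2\sqrt\beta+2)+2\eta\Delta\sqrt{2\Gamma}+2\eta\Delta\le\frac\Delta2+\frac\Delta2 .$$
This contradicts $t\in\mathcal T$.

If $\ell_t\le\ell_f$, then $Q$ belongs to the cover of $f$. By (2), there are at most $Nn_\Delta$ such rounds.

*Step 2: there is an $N$-region $W$ with $A_f(4\Delta)\subset W\subset A_f(5\Delta)$.*

On each cube $Q$ of the cover of $f$, the function $f-f^*+\frac92\Delta$ is within $\Delta/4$ of some $v^\top\phi_Q$ with $\|v\|_\infty\le12T$. Let $w$ be a nearest integer vector to $2Dv/\Delta$. Then $\|w\|_\infty\le49DT^2$, and on $Q$,
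$$\Bigl|f-f^*+\tfrac92\Delta-\tfrac{\Delta}{2D}w^\top\phi_Q\Bigr|\le\frac\Delta2 .$$
The piece defined by $(Q,w)$ thus contains $Q\cap A_f(4\Delta)$ and lies in $A_f(5\Delta)$. Let $W$ be the union of these pieces.

*Step 3: for each $\ell>\ell_f$, at most $2Nn_\Delta+1$ rounds of $\mathcal T$ have $\ell_t=\ell$.*

Let $t$ be the last such round, and let $J=J_t(\ell,\Delta,W)$. By Steps 1 and 2, $J$ contains all the earlier ones. It suffices to show $|J|\le2Nn_\Delta$, so suppose $|J|>Nn_\Delta$. By (4) for $f$ and $g_t$, and by (1),
$$\Bigl|\sum_{i\in J}(g_t-f)(x_i)\Bigr|\le2\sqrt{2\beta N|J|}\le\Delta|J| .$$
Also $g_t^*\le f(x_t)+2\Delta\le f^*+2\Delta$, and $f(x_i)\ge f^*-5\Delta$ for $i\in J$. Hence
$$\sum_{i\in J}\bigl(g_t^*-g_t(x_i)\bigr)\le8\Delta|J| .$$
The summands are nonnegative, so at least half of the rounds $i\in J$ have $x_i\in A_{g_t}(16\Delta)$. Each of them is recorded by its cube of depth $\ell$, and that cube belongs to the cover of $g_t$. By (2), $|J|/2\le Nn_\Delta$.

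Altogether, $|\mathcal T|\le Nn_\Delta+L(2Nn_\Delta+1)\le4LNn_\Delta$. The claim follows from (1). ∎

### B.3 Proof of Theorem 3.3

**Exchange.** Define
$$r_t=f^*-f(x_t),\quad e_t=g_t^*-f(x_t),\quad r_t'=g_t^*-g_t(\xi(f)),\quad e_t'=f^*-g_t(\xi(f)).$$
Then $r_t,r_t'\ge0$ and $r_t+r_t'=e_t+e_t'$. Given $\mathcal D_{t-1}$, the functions $f$ and $g_t$ are independent and identically distributed. Exchanging them swaps $(r_t,e_t)$ with $(r_t',e_t')$. Therefore
$$\mathbb E[r_t]=\tfrac12\mathbb E[r_t+r_t']\le\mathbb E\bigl[(r_t+r_t')\mathbf 1\{e_t\ge e_t'\}\bigr]\le2\,\mathbb E\bigl[e_t\mathbf 1\{r_t\le2e_t\}\bigr].\tag{5}$$

**Negligible rounds.** Let $M_t=\max\{\|f\|_\infty,\|g_t\|_\infty\}$, so that $e_t\le2M_t$ and $\mathbb E[M_t^2]\le2\mu$. Three kinds of rounds contribute little to $\sum_t\mathbb E[e_t\mathbf 1\{r_t\le2e_t\}]$.

- Rounds with $M_t>T$ contribute at most $\sum_t2\,\mathbb E[M_t^2]/T\le4\mu$.
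- Since $\mathcal C_t$ is determined by $\mathcal D_{t-1}$, we have $\Pr(g_t\notin\mathcal C_t)=\Pr(f\notin\mathcal C_t)\le T^{-3}$. Rounds with $M_t\le T$ in which either event occurs contribute at most $T\cdot2T\cdot2T^{-3}\le2$.
- Rounds with $e_t\le1/T$ contribute at most $1$.

**Remaining rounds.** Each remaining round with $r_t\le2e_t$ has $\Delta<e_t\le2\Delta$ for a unique $\Delta\in\mathcal S$, and then $x_t\in A_f(4\Delta)$. Put
$$K_t=\min\bigl\{T,\max\{N_f(\Delta),N_{g_t}(\Delta)\}\bigr\}.$$
We have $K_t\ge1$, since otherwise $e_t\le2\eta\Delta<\Delta$. Let $N$ be the power of two with $N\le K_t<2N$, and assign the round to the set $\mathcal T(\Delta,N)$.

If $2N\le T$, Lemma 3.2(b) applies with $2N$. Otherwise $|\mathcal T(\Delta,N)|\le T<2N$. In both cases,
$$|\mathcal T(\Delta,N)|\le C_dL^3N(1+\Delta^{-2}).$$
Because $g_t$ has the same marginal law as $f$, we also have
$$\mathbb E|\mathcal T(\Delta,N)|\le2T\Pr(N_f(\Delta)\ge N).$$
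By (5),
$$\mathbb E[R_T]\le4\sum_{\Delta,N}\Delta\,\mathbb E|\mathcal T(\Delta,N)|+8\mu+6 .$$
The sum has at most $10L$ terms, which proves the first bound. For the second, bound the minimum by the geometric mean and use $N\Pr(N_f(\Delta)\ge N)\le\mathbb E[\min\{N_f(\Delta),T\}]$. ∎

## C Proofs of Lemma 3.4 and Theorem 3.5

Constants here depend only on $d$ and $s_0$.

**Proof of Lemma 3.4.** The bound on $\mathbb E\|f\|_\infty^2$ follows from Lemma E.4. We always have $Z_T\le5T^3$. Since $c\ge6$, we may assume that $\Lambda\le\sqrt T$ and that $T$ exceeds any given constant.

Apply Lemma E.4 with $u=C_dL$ and a union bound. For some constant $C_1$, the following event $G$ has probability at least $1-T^{-3}$:

- $\|f\|_\infty\le C_1\Lambda L$, and
- on every dyadic cube of depth $\ell\le L$, $f$ is within $C_1\Lambda L2^{-\ell s}$ of an affine function.

Fix $\Delta\in\mathcal S$, and let $\ell\ge0$ be the least integer with $C_1\Lambda L2^{-\ell s}\le\eta\Delta$. For large $T$, we have $C_1\Lambda L\le T$. We also have $\ell\le L$, because $\ell=O(\log T)$.

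If $\ell=0$, then $N_f(\Delta)=0$ on $G$. If $\ell\ge1$, minimality and $1/\eta\le C\sqrt L$ give
$$\Delta\le\Delta2^{\ell s}\le C\Lambda L^{3/2}.$$
On $G$, the cubes of depth $\ell$ that meet $A_f(16\Delta)$ form a $\Delta$-cover. By Lemma E.6, their expected number is at most $C\Lambda^{c'}(\Lambda L^2)^{d/s}$. In both cases,
$$(1+\Delta^2)\,\mathbb E[\min\{N_f(\Delta),T\}]\le C\Lambda^2L^3\cdot\Lambda^{c'}(\Lambda L^2)^{d/s}+5T^3\Pr(G^c).$$
This is at most $C\Lambda^cL^{3+2d/s}$ for $c=\max\{6,2+c'+d/s_0\}$. ∎

**Proof of Theorem 3.5.** Apply Lemma 3.4 conditionally on $\lambda$ and average. For the hierarchical prior, this gives
$$Z_T\le C\,\mathbb E[\Lambda^c]L^{3+2d/s_0},\qquad \mu\le C\,\mathbb E[\Lambda^2]\le C\sqrt{\mathbb E[\Lambda^c]}.$$
Theorem 3.3 and $L\le C\log^2T$ give the stated bound, which we call $b(T)$.

Suppose $b$ is finite. Algorithm 1 does not depend on $T$, so the series $\sum_{j\ge1}R_{2^j}/(j^2b(2^j))$ has finite expectation. The series and its conditional expectation given $\lambda$ are therefore almost surely finite. Since $R_T$ is nondecreasing in $T$, both $R_T$ and $\mathbb E[R_T\mid\lambda]$ are almost surely $O(b(T)\log^2T)$. ∎

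## D Proof of Theorem 3.6

**Measurability.** The penalty $p$ takes finitely many values. Fix a countable dense subset of each of its level sets in $\{\|g\|_\infty\le T\}$, and enumerate their union. Since $\mathcal C_t$ is open, restricting to this countable set does not change the supremum of $g^*-p(g)$. The policy takes the first element of $\mathcal C_t$ within $1/T$ of the supremum.

**Part (a).** Work on the event of Lemma 3.2(a), and define $r_t,e_t$ as in Appendix B.3. Since $f$ is a candidate in every round,
$$e_t\ge r_t+p(g_t)-p(f)-1/T .$$
Rounds with $r_t<4p(f)$ contribute at most $4Tp(f)$. In any other round, $p(f)+1/T\le r_t/2$, so
$$e_t\ge r_t/2+p(g_t)\ge2p(f)+p(g_t).$$
In particular $1/T<e_t\le2T$. Choose $\Delta\in\mathcal S$ with $\Delta<e_t\le2\Delta$. Then $r_t\le4\Delta$ and $\Delta>\max\{p(f),p(g_t)\}/4$.

By the definition of $p$, both $N_f(\Delta)$ and $N_{g_t}(\Delta)$ are at most $N=\lfloor B/(\Delta+\Delta^{-1})\rfloor$. We have $N\ge1$, since otherwise $e_t\le2\eta\Delta$. By Lemma 3.2(b), at most $C_dL^3B/\Delta$ of these rounds have this $\Delta$, and each costs at most $4\Delta$. Summing over $\mathcal S$ proves (a).

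**Part (b).** If $(\Delta+\Delta^{-1})N_f(\Delta)>B$, the same holds with $\min\{N_f(\Delta),T\}$ in place of $N_f(\Delta)$, because $B\le T$. Hence
$$p(f)\le\frac4T+\frac4B\sum_{\Delta\in\mathcal S}(1+\Delta^2)\min\{N_f(\Delta),T\},$$
and so $\mathbb E[p(f)]\le4/T+20LZ_T/B$.

We always have $R_T\le2T\|f\|_\infty$. The event $\|f\|_\infty>T$ therefore contributes at most $2\,\mathbb E\|f\|_\infty^2$, and the failure event in (a) contributes at most $1$. With $B=\sqrt T$,
$$\mathbb E[R_T]\le C_dL^4\sqrt T+80LZ_T\sqrt T+2\,\mathbb E\|f\|_\infty^2+17 .$$
Lemma 3.4 with $s_0=\min\{s,1\}$ completes the proof. ∎

## E Supporting Lemmas

The first three lemmas are published results.

**Lemma E.1 (Abbasi-Yadkori et al., 2011, Theorem 1).** Let $v_i$ be predictable vectors and let $\epsilon_i$ be adapted and conditionally $1$-sub-Gaussian. Let $V_t=V_1+\sum_{i<t}v_iv_i^\top$, with $V_1\succ0$ fixed. With probability at least $1-\delta$, for all $t$,
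$$\Bigl\|\sum_{i<t}\epsilon_iv_i\Bigr\|_{V_t^{-1}}^2\le\log\frac{\det V_t}{\det V_1}+2\log\frac1\delta .$$

**Lemma E.2 (Dudley's bound and the Borell–TIS inequality; Adler and Taylor, 2007).** Let $X$ be a centered Gaussian process on a unit cube in $\mathbb R^d$. Suppose $\mathbb E X(x)^2\le v^2$ and $\mathbb E(X(x)-X(x'))^2\le v^2|x-x'|^{s_0}$. Then $X$ has a continuous version, and $\Pr(\sup|X|>Cv\sqrt u)\le e^{-u}$ for all $u\ge1$, where $C$ depends only on $d$ and $s_0$.

**Lemma E.3 (Cameron–Martin; Bogachev, 1998).** Let $f\sim\mathcal{GP}(m,k)$ and let $\psi$ lie in the RKHS of $k$. The law of $f+\psi$ has density $\exp(\zeta-\|\psi\|_k^2/2)$ with respect to the law of $f$, under which $\zeta\sim\mathcal N(0,\|\psi\|_k^2)$. By Hölder's inequality, for every event $E$ and $q>1$,
$$\Pr(f+\psi\in E)\le e^{(q-1)\|\psi\|_k^2/2}\,\Pr(f\in E)^{1-1/q}.$$

In the next three lemmas, $k$ is $(s,\Lambda)$-regular with $s\ge s_0$ and $s_0\in(0,1]$. We take $|m|\le\Lambda$ and $f\sim\mathcal{GP}(m,k)$ on $\mathbb R^d$. The domain $\mathcal Y$ is either $[0,1]^d$ or $[-1,2]^d$. Constants depend only on $d$ and $s_0$.

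**Lemma E.4 (Affine approximation).** Let $u\ge1$, and let $Q$ be an axis-parallel cube of side $h=2^{-\ell}$ with $\ell\ge0$. Each of the following holds with probability at least $1-e^{-u}$.

1. $\sup_{\mathcal X}|f|\le C\Lambda\sqrt u$.
2. On $Q$, $f$ is within $C\sqrt{\Lambda(1+\ell)u}\,h^s$ of an affine function.

*Proof.* By (K1), the total spectral mass is at most $\Lambda$, and the shell $2^j\le|\omega|<2^{j+1}$ has mass at most $\Lambda2^{-2sj}$. Summing over shells,
$$\int_{|\omega|\ge1/h}(h|\omega|)^{s_0}\hat k\le C\Lambda h^{2s},\qquad \int_{|\omega|<1/h}(h|\omega|)^4\hat k\le16\Lambda(1+\ell)h^{2s}.\tag{6}$$
We bound variances of increments using $2(1-\cos a)\le4|a|^{s_0}$. With $h=1$, (6) shows that $f-m$ satisfies Lemma E.2 with $v^2=C\Lambda$. This proves claim 1.

In law, $f=m+f_{\rm lo}+f_{\rm hi}$, where the two independent processes carry the frequencies below and above $1/h$. The process $f_{\rm lo}$ has smooth paths. By (6), each of the processes
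$$x\mapsto f_{\rm hi}(hx),\qquad x\mapsto h^2(\partial_i\partial_jf_{\rm lo})(hx)$$
satisfies Lemma E.2 with $v^2=C\Lambda(1+\ell)h^{2s}$. Approximate $f$ by the first-order Taylor polynomial of $m+f_{\rm lo}$ at the center of $Q$. The error is at most
$$\sup_Q|f_{\rm hi}|+d^2h^2\max_{i,j}\sup_Q|\partial_i\partial_jf_{\rm lo}|,$$
and a union bound proves claim 2. ∎

**Lemma E.5 (Bumps).** There is $K=C\Lambda^{d+4}\ge2$ with the following property. For every $z\in\mathcal Y$ and $\rho\in(0,1]$, some $\psi$ with $\|\psi\|_k\le K\rho^{-s}$ satisfies
$$\psi(x)-\psi(x')\ge1\quad\text{whenever }x,x'\in\mathcal Y,\ \ |x-z|\le\rho/K,\ \ |x'-z|\ge\rho .$$

*Proof.* Suppose $s<2$. Fix a smooth $\chi$ that equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge1$. Let $\psi(x)=\chi((x-z)/\rho)$. With the Fourier convention of Section 2.2, (K2) gives
$$\|\psi\|_k^2=\int\frac{|\hat\psi|^2}{\hat k}\le\Lambda\rho^{-2s}\int|\hat\chi(w)|^2(1+|w|)^{4+d}\,dw\le C\Lambda\rho^{-2s}.$$

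Suppose $s=2$. We have $k(0)-k(u)=\int(1-\cos\omega^\top u)\hat k(\omega)\,d\omega$. By (K1), $\int|\omega|^2\hat k\le\Lambda$. For a lower bound, restrict the integral to $|\omega|\le1/(3\sqrt d\Lambda)$, and use (K2) and $1-\cos t\ge t^2/4$ for $|t|\le1$. For $|u|\le3\sqrt d$, we get
$$a|u|^2\le k(0)-k(u)\le\Lambda|u|^2,\qquad a=\Lambda^{-d-3}/C_d .$$
Let $\psi=2k(\cdot-z)/(a\rho^2)$. Then $\|\psi\|_k\le2\sqrt\Lambda/(a\rho^2)$ and $\psi(x)-\psi(x')\ge2-2\Lambda/(aK^2)$. Both requirements hold when the constant in $K$ is large enough. ∎

**Lemma E.6 (Near-optimal cubes).** Partition $\mathcal Y$ into cubes of side $h=2^{-\ell}$, and let $\tau>0$. The expected number of cubes that meet $\{x\in\mathcal Y:f(x)\ge\max_{\mathcal Y}f-\tau\}$ is at most
$$C\Lambda^{c'}\bigl(1+\tau\sqrt{1+\ell}\,h^{-s}\bigr)^{d/s}.$$

*Proof.* Let $\rho=\max\{K\sqrt d\,h,\ (2K\tau\sqrt{1+\ell})^{1/s}\}$, with $K$ from Lemma E.5. It suffices to bound the expectation by $C(\rho/h)^d$. There are at most $(3/h)^d$ cubes, so we may assume $\rho\le1$.

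For a cube $Q$ with center $z_Q$, take $\psi$ from Lemma E.5 at $z_Q$ and put $\psi_Q=2\tau\psi$. Then $\|\psi_Q\|_k^2\le1/(1+\ell)$. Let $E_Q$ be the set of functions whose maximizers over $\mathcal Y$ all lie at distance less than $\rho$ from $z_Q$.

Suppose some $x\in Q$ has $f(x)\ge\max_{\mathcal Y}f-\tau$. Since $|x-z_Q|\le\rho/K$, every $x'\in\mathcal Y$ with $|x'-z_Q|\ge\rho$ satisfies
$$(f+\psi_Q)(x)-(f+\psi_Q)(x')\ge-\tau+2\tau>0 .$$
Hence $f+\psi_Q\in E_Q$. Apply Lemma E.3 with $q=\ell+2$, and then Hölder's inequality over the cubes. The expected count is at most
$$\sqrt e\sum_Q\Pr(f\in E_Q)^{1-1/q}\le\sqrt e\,\bigl(3^d2^{d\ell}\bigr)^{1/q}\Bigl(\sum_Q\Pr(f\in E_Q)\Bigr)^{1-1/q}.$$
The middle factor is at most $2^d$. A function belongs to at most $(2\rho/h+1)^d\le(3\rho/h)^d$ of the sets $E_Q$, so the last factor is at most $(3\rho/h)^d$. ∎

**Proof of Lemma 2.2.** The spectral density is $\hat k(\omega)=\alpha^2\bigl(\prod_jl_j\bigr)\,t_\nu(l_1\omega_1,\dots,l_d\omega_d)$. Here
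$$t_\nu(w)=c_\nu\Bigl(1+\frac{|w|^2}{2\nu}\Bigr)^{-\nu-d/2}$$
is the Student density with $2\nu$ degrees of freedom, and $t_\infty$ is the standard Gaussian density. The constant $c_\nu$ is positive and continuous on $[\nu_0,\infty]$, so it is bounded above and below.

For $\nu\in[\nu_0,2)$, $t_\nu(w)$ is within constant factors of $(1+|w|)^{-2\nu-d}$. For $\nu\ge2$, Bernoulli's inequality gives $t_\nu(w)\le c_\nu(1+|w|^2/(4+d))^{-2-d/2}$, and $t_\nu$ is bounded below on the unit ball.

Rescaling by $\alpha$ and the $l_j$ changes the constant in (K1) by a factor of at most $\kappa^6$, and the constant in (K2) by a factor of at most $\kappa^{2d+6}$. ∎
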